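# History-Dependent Frictions and the Dimension of an Optimal Index

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider independent-armed Bandit problems in which the decision-maker maximizes the expectation of a general function of the whole sequence of choices and outcomes. The payoff is assumed to be continuous at infinity and minimally impatient, to allow arbitrarily large fees, and to rank seven benchmark grades of arm in the same way after every history. Under these assumptions we prove a dichotomy on the domain of all finite-state arms. Either the payoff is a discounted sum whose rewards and discount factors depend only on the record of the arm being pulled, and the Gittins index is optimal; or no scalar index, and no finite list of continuous arm-by-arm statistics, however combined, identifies an optimal arm after every history. With three or more arms, the first case is also equivalent to independence of irrelevant arms. As an application, under geometric discounting a bounded cost depending on the sequence of choices admits an optimal index if, and only if, it equals in present value a charge that depends only on the arm chosen and on how often that arm has been used.

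**Keywords:** bandit problems, Gittins index, switching costs, vector indices, independence of irrelevant alternatives.

## 1 Introduction

Gittins and Jones (1974) showed that everything relevant about an arm in a discounted Bandit problem can be compressed into one number, computed without reference to the other arms. Banks and Sundaram (1994) showed that no such number exists once switching is costly. As they point out, the failure is not easy to anticipate. Switching costs leave the problem stationary, and the similar cost in Weitzman (1979), paid only on an arm's first use, does no harm.

This leaves two questions. First, where is the boundary? Costs may depend on tenure, on the length of an absence, or on the order in which the arms were visited, and a counterexample for one friction says nothing about the next. Second, how much is lost when the boundary is crossed? One might expect a hierarchy in which mild frictions call for two numbers per arm, more serious ones for three, and so on.

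We answer both questions for a class of payoffs with no prescribed functional form. The payoff may depend on the entire sequence of choices and outcomes, subject to four assumptions: the distant future matters little; among certain benchmark arms, one known to be inferior to another is not used; arbitrarily large fees are possible; and delay reduces some payoff difference. An index may depend on the entire past as well as on the arm it describes. Theorem 2 states that, under these assumptions, the following are equivalent:

- there is an optimal scalar index;
- an optimal arm can be identified from finitely many continuous statistics of each arm;
- the payoff is a discounted sum in which each reward and each discount factor depends only on the record of the arm being pulled;
- (with three or more arms) a change in the other arms never reverses a strict choice between two given arms.

Within this class, then, there is no hierarchy. Either one continuous statistic per arm suffices or no finite number does, and the only frictions that preserve an index are those that can be absorbed into the description of the individual arms.

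Earlier necessity results concern scalar indices and particular families of objectives. Berry and Fristedt (1985) show, within a class of discount sequences, that the Gittins-Jones Theorem requires geometric discounting. Rothkopf and Smith (1984) determine the delay costs for which an index solves deterministic sequencing problems. Rothblum and Rothkopf (1994) extend this to recomputed indices, using the transitivity of index rankings, as we also do. Olszewski and Weber (2015) find restrictions on the objectives for which a generalized Pandora rule is optimal. In the other direction, Chen and Urgun (2026) derive index rules from axioms on preferences. We know of no earlier classification that covers general dependence on the order of choices, or indices of higher dimension.[1]

The idea of the proof is as follows. Two arms are tuned until they tie. With small probability, each is then made to produce a prescribed string of outcomes. The interaction between these perturbations measures the gain from receiving one string before the other. Unless the matrix of these gains has rank at most two, the perturbed arms can be arranged in a cycle. A scalar index rules out such cycles directly, and a dimension count shows that a finite-dimensional index does so too. Rank two, in turn, means that an outcome of one arm acts on the payoffs from another by an affine map, whose coefficients become a reward and a discount factor. A separate argument shows that all other arms are subject to the same map.

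Section 2 sets out the model. Section 3 proves the main theorem. Section 4 applies it to costs and to discount sequences.

[1] For switching costs, Asawa and Teneketzis (1996) give an index that partly describes optimal play, Bergemann and Välimäki (2001) recover an index when there are infinitely many *ex ante* identical arms, and Li and Liu (2021) obtain approximation guarantees in a related model. Our subject is exact optimality with an unrestricted domain of finite-state arms. Measuring information by the dimension of a continuous message is an idea from mechanism design; see Mount and Reiter (1974).

## 2 Bandit Problems with General Payoffs

### 2.1 The Framework

There are $n\ge2$ positions, each holding one arm. Position $i$ has a set $Y_i$ of *outcomes*. These sets are disjoint, so an outcome also records which arm was chosen. A *history* is a finite sequence of outcomes. A *play* is an infinite sequence containing finitely many distinct outcomes. A history drawn from $Y_i$ alone is an *$i$-word*, and a play drawn from $Y_i$ alone is an *$i$-path*. Concatenation is written as juxtaposition. The *payoff* $U$ is a real function on plays. Throughout we assume:

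**A1 (Continuity).** For each finite set $S$ of outcomes, $U$ is continuous on $S^\infty$ in the product topology.

An *arm* in position $i$ is a finite-state Markov chain with a current state, each of whose finitely many transitions is labelled by an outcome in $Y_i$. The arms are independent, their states are observed, and they move only when pulled. We identify an arm with its lottery over *atoms* $(y,F')$, where $y$ is the next outcome and $F'$ the arm that remains. Every finitely supported lottery over atoms is an arm, so arms can be mixed.

A *Bandit* consists of a history $h$ and arms $\mathbf F=(F_1,\dots,F_n)$. The decision-maker maximizes the expectation of $U(hz)$, where $z$ is the play that follows. Let $V$ be the value, and $Q_i$ the value when arm $i$ must be pulled first:

$$Q_i(h;\mathbf F)=\sum_{(y,F')}F_i(y,F')\,V(hy;F',\mathbf F_{-i}),\qquad V=\max_iQ_i. \tag{2.1}$$

Arm $i$ is *optimal* if $Q_i=V$.

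Suppose all outcomes lie in a finite set $S$. The payoff of a fixed strategy is multilinear in the lotteries $F_1,\dots,F_n$, with coefficients bounded by $\max_{S^\infty}|U|$. Taking suprema extends $V$ and $Q_i$ to finitely supported non-negative measures on atoms. These functions are convex and positively homogeneous in each arm. On measures of bounded mass they are Lipschitz in total variation, with a constant that does not depend on the atoms. Finally, $Q_i$ is linear in $F_i$, and so may be evaluated at a signed measure in that argument.

### 2.2 The Gittins Index

For a play $z=z_0z_1\cdots$, let $z^{[t]}$ be the *record* of the arm pulled in period $t$, that is, the word of all its outcomes up to and including $z_t$.

**Definition.** $U$ has the *Gittins-Jones form* if there are functions $r$ and $\beta$ of non-empty records, with $0<\beta<1$, such that

$$U(z)=\sum_{t\ge0}r(z^{[t]})\prod_{s<t}\beta(z^{[s]}), \tag{2.2}$$

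where the series converges, and the products tend to zero, uniformly on $S^\infty$ for each finite $S$.

Suppose arm $i$ is played alone, starting from its record in $h$. Let $D_i(s)$ be the product of its first $s$ discount factors. Let $X_i(s)$ be its $s$-th reward multiplied by $D_i(s-1)$, and let $R_i(\tau)=\sum_{s\le\tau}X_i(s)$. The Gittins index is

$$\lambda_i(h,F_i)=\sup_{\tau\ge1}\frac{E\,R_i(\tau)}{E\,[1-D_i(\tau)]}, \tag{2.3}$$

where $\tau$ ranges over stopping times of the arm.

The following is the index theorem with variable discounting, which is known in several versions (Gittins, 1979; Nash, 1980). To cover our convergence conditions we include an interchange proof, in the manner of Varaiya, Walrand and Buyukkoc (1985).

**Theorem 1 (Gittins and Jones).** *If $U$ has the Gittins-Jones form, every arm that maximizes (2.3) is optimal. The index is finite, and is continuous on the lotteries over any finite set of atoms.*

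**Proof:** For a fixed stopping rule, the numerator and denominator of (2.3) are linear in the lottery. Their coefficients are bounded, and the denominator is bounded away from zero, uniformly over stopping rules. This gives the second statement.

The payoff after $h$ is an increasing affine function of a sum of the form (2.2), so we may take $h$ to be empty. Let arm 1 have the largest index, $M$. Replacing $r$ by $r-M(1-\beta)$ subtracts $M$ from $U$ and from every index. We may therefore assume that $E R_k(\tau)\le0$ for every arm $k$ and stopping time $\tau$. Given $\varepsilon>0$, fix a bounded stopping time $\tau\ge1$ of arm 1 with $ER_1(\tau)\ge-\varepsilon$.

Suppose $1\ge w_1\ge w_2\ge\dots\ge0$, where $w_s$ is determined by the first $s-1$ transitions of arm $k$ and the paths of the other arms. Then

$$E\sum_sw_sX_k(s)=\int_0^1E\,R_k(\#\{s:w_s>a\})\,da\le0. \tag{2.4}$$

Any strategy $\sigma$ earns $\sum_{k,s}w_{k,s}X_k(s)$. Here $w_{k,s}$ is the product of the other arms' factors $D$ at the $s$-th pull of $k$, and is zero if that pull never occurs. Let $\sigma'$ pull arm 1 for $\tau$ periods and then follow $\sigma$, skipping its first $\tau$ pulls of arm 1. Denote its weights by $w'$.

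For $k\ne1$, the difference $w_{k,s}-w'_{k,s}$ is obtained from $w_{k,s}$ by replacing the factor $D_1$ with $(D_1-D_1(\tau))^+$. So (2.4) applies to it. For $k=1$, the difference is $w_{1,s}1_{\{s\le\tau\}}-1_{\{s\le\tau\}}$, and (2.4) applies to the first term. Hence $\sigma$ earns at most $\varepsilon$ more than $\sigma'$ in expectation, and $Q_1=V$. ◊

### 2.3 Frictions in the Bandit Framework

A converse to Theorem 1 needs some assurance that choices respond to the quality of the arms. If the first position were optimal in every Bandit, for instance, an index would exist for trivial reasons.

Suppose each position $i$ has finitely supported lotteries $\mu_i^1,\dots,\mu_i^7$ on $Y_i$. Let $G_i^g$, the arm of *grade* $g$, be the one-state arm that draws from $\mu_i^g$ forever. A *graded arm* is a mixture of these, so its first pull reveals its grade. We attach no significance to the number seven.

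**A2 (Responsiveness).** The lotteries $\mu_i^g$ can be chosen so that the following holds after every history. If all arms are graded, and every possible grade of arm $j$ is below every possible grade of some other arm, then $j$ is not optimal.

**A3 (Fees).** Each position $i$ has outcomes $e_i^1,e_i^2,\dots$, called *fees*, such that for every history $h$ and finite set $S$ we have $\sup_zU(he_i^mz)\to-\infty$ as $m\to\infty$. The supremum is over plays formed from $S$ and fees.

**A4 (Impatience).** For every $h$, $x\in Y_i$ and $j\ne i$, there is at least one pair of $j$-paths $\eta,\eta'$ with $|U(hx\eta)-U(hx\eta')|<|U(h\eta)-U(h\eta')|$.

A4 is a weak relative of the "time perspective" of Koopmans, Diamond and Williamson (1964).

> **Example 1:** An outcome consists of the arm $i_t$ chosen and a real reward $\pi_t$. For $\rho\in(0,1)$ and any bounded function $\kappa$, let
> $$U=\sum_t\rho^t\,[\pi_t-\kappa(i_0,\dots,i_t)].$$
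> This includes every matrix of switching costs. A1 and A4 are clear, and the rewards $-m$ serve as fees. For A2, let grade $g$ pay $gM$ for sure, where $M>2\sup|\kappa|/(1-\rho)$. Suppose $j$ is surely of lower grade than $i$. A strategy that starts with $j$ can be imitated by pulling $i$ in place of $j$ throughout, with the grade of $j$ simulated privately. No reward falls, and the first rises by at least $M$, which exceeds any possible increase in discounted costs.

Write $U_i^g(h)$ for the expected payoff from playing $G_i^g$ forever after $h$. If all other arms have known grades below $g$, then by A2 only arm $i$ is ever optimal. Consequently

$$U_i^g(h)>U_j^{g'}(h)\quad\text{if } i\ne j\text{ and }g>g',\text{ or if } i=j\text{ and }g\ge g'+2. \tag{2.5}$$

### 2.4 The Index with Frictions

Banks and Sundaram let an index depend on whether the arm is in use, and apply it whichever arm is the incumbent. We let it depend on the whole history, and likewise apply it after every history.

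**Definition.** An *optimal scalar index* assigns to each history, position and arm an element $\lambda_i(h,F_i)$ of a totally ordered set, so that in every Bandit each arm of largest index is optimal.

No regularity is imposed on a scalar index.

**Definition.** An *optimal finite-dimensional index* specifies, for each $h$, an integer $d$, maps $\lambda_i(h,\cdot)$ from arms to $\mathbb R^d$, and a rule that selects an optimal arm in every Bandit at $h$ from the $n$ vectors $\lambda_i(h,F_i)$ alone. Each map must be continuous on the lotteries over any finite set of atoms.

The rule is arbitrary, and need not rank the arms or compare them in pairs. Continuity prevents a whole arm from being encoded in the digits of one number.

Finally, fix $h$. For arms in different positions, write $F\succ F'$ if $F$ is the only optimal arm in some Bandit at $h$ that contains both.

**Definition.** $U$ satisfies *independence of irrelevant arms* if at no history do we have both $F\succ F'$ and $F'\succ F$.

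Under an optimal scalar index, $F\succ F'$ implies that $F$ has the strictly larger index. A scalar index therefore implies independence of irrelevant arms.

## 3 The Payoffs That Admit an Optimal Index

**Theorem 2.** *Let $n\ge2$, and let $U$ satisfy A1–A4. The following are equivalent:*

*(a) there is an optimal scalar index;*

*(b) there is an optimal finite-dimensional index;*

*(c) $U$ has the Gittins-Jones form.*

*If $n\ge3$, they are also equivalent to*

*(d) $U$ satisfies independence of irrelevant arms.*

By Theorem 1, (c) implies (a) and (b), and hence (d). For the rest of this section, assume that (a) or (b) holds, or that $n\ge3$ and (d) holds. We derive (c) in six claims.

We use two standard results. A convex function on an open convex subset of Euclidean space is differentiable almost everywhere. And there is no continuous injection from a non-empty open subset of $\mathbb R^m$ into $\mathbb R^{m'}$ when $m'<m$. We also use repeatedly that a continuous concave function on $[0,1]$, negative at 0 and positive at 1, has exactly one zero.

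### 3.1 Two Arms at a Time

Fix a finite set $S$ containing the supports of the $\mu_i^g$ and all outcomes under discussion. Arms and histories have their outcomes in $S$. A measure is *$\delta$-near $[g,g']$* if, once normalized, it is at total variation distance less than $\delta$ from a graded arm whose grades lie in $[g,g']$. Compactness and the Lipschitz bound extend A2 as follows.

> **(R)** For each finite set $H$ of histories there is $\delta>0$ with this property. Suppose the history is in $H$, every arm is $\delta$-near $[1,7]$, arm $j$ is $\delta$-near $[1,g]$, and another arm is $\delta$-near $[g+1,7]$. Then $j$ is not optimal.

We say simply "near" once $\delta$ is chosen. Fix $h$, positions $i\ne j$, and the other arms. With $p$ in position $i$ and $q$ in position $j$, put

$$\phi(p,q)=Q_i(h;p,q),\qquad\psi(p,q)=Q_j(h;p,q),\qquad\Delta=\phi-\psi .$$

Then $\Delta$ is concave in $p$, convex in $q$, and positively homogeneous in each. A *cycle* consists of $p,p',q,q'$ such that $\Delta(p,q)$ and $\Delta(p',q')$ are positive, while $\Delta(p,q')$ and $\Delta(p',q)$ are negative.

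**Claim 1** *There is $\delta>0$, depending only on $S$ and $h$, for which the following holds. Let the other arms be near $[1,2]$ and let $p^0$ be near $[3,5]$. Let $q^0$ be near $[4,4]$ and give positive weight to every atom of $G_j^6$. If $\Delta(p^0,q^0)=0$, then some neighborhood of $(p^0,q^0)$ contains no cycle.*

**Proof:** Pick $x\in Y_i\cap S$, and take $\delta$ from (R) for $H=\{h,hx\}$. The other arms are not optimal, so a cycle means $p\succ q\succ p'\succ q'\succ p$. This is impossible under (a).

*Case (d).* The relation $\succ$ survives small perturbations of the arms. Also, suppose $F$ is optimal against arms near $[1,6]$. Its advantage over each rival is concave in $F$ and strictly positive at $G^7$. Hence the *improvement* $(1-\varepsilon)F+\varepsilon G^7$ is the only optimal arm, for any $\varepsilon\in(0,1]$.

Take a third position $k$, and let $C_\theta=(1-\theta)G_k^2+\theta G_k^6$. Let $F$, in position $i$ or $j$ and near $[3,5]$, face $C_\theta$, with all remaining arms of grade 1. By concavity the two tie at a unique $\theta=c(F)$. We have $F\succ C_\theta$ for $\theta<c(F)$, and $C_\theta\succ F$ for $\theta>c(F)$.

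It suffices to show that $F\succ F'$ implies $c(F)>c(F')$ for such arms. If not, a slight improvement of $F'$ gives $F\succ F'$ and $c(F)<c(F')$. For $\theta$ between these values, $F\succ F'\succ C_\theta\succ F$. Place these three arms in one Bandit, with all others of grade 1. By (R), one of the three is optimal. A slight improvement makes it the only optimal arm and preserves the three relations. This contradicts (d).

*Case (b).* Write $G=G_j^6$ and $F_t=(1-t)G_i^3+tG_i^5$. Let $\Delta'$ be the analogue of $\Delta$ at $hx$. For $q$ near $[4,4]$, let $T(q)$ be the unique zero of $t\mapsto\Delta'(F_t,q)$. It is continuous in $q$. Since $\Delta'(F_t,\cdot)$ is sublinear and negative at $G$, the value $T(q+\theta G)$ is strictly increasing in $\theta$. For the same reason, $\Delta(p,q+\theta G)$ is strictly decreasing in $\theta$.

On a small product of convex neighborhoods of $p^0$ and $q^0$, therefore, the equation $\Delta(p,q+\theta G)=0$ has a unique solution $\theta(p,q)$. It is small, continuous, and of the same sign as $\Delta(p,q)$. Small negative values of $\theta$ are admissible because $q^0$ charges the atoms of $G$. We show that

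$$T\big(q+\theta(p,q)G\big)\text{ does not depend on }q. \tag{3.1}$$

This suffices. By (3.1), $\Delta(p,q)>0>\Delta(p,q')$ implies $T(q)<T(q')$, and a cycle would also give the opposite inequality.

Suppose (3.1) fails for some $p$ at $q$ and $q'$. For $s\in[0,1]$ put $q^s=(1-s)q+sq'$ and $q_p(s)=q^s+\theta(p,q^s)G$. Then $T(q_p(s))$ covers an interval. For the atom $\alpha_t=(x,F_t)$,

$$\phi(\alpha_t,q_p(s))=Q_i(hx;F_t,q_p(s))+\big[-\Delta'(F_t,q_p(s))\big]^+ .$$

The first term is affine in $t$. The second is non-zero exactly when $t<T(q_p(s))$. For any $M$, choose

$$t_1<T(q_p(s_1))<t_2<T(q_p(s_2))<\dots<t_M<T(q_p(s_M)).$$

On these points the first term is a matrix of rank at most two, and the second is triangular and non-singular. Taking $M=d+6$, we can select $d+4$ atoms $\alpha_a$ and $d+4$ points $s_b$ for which the matrix $\phi(\alpha_a,q_p(s_b))$ is non-singular. It remains so when $p$ is perturbed slightly.

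For small strictly positive $w\in\mathbb R^{d+4}$, let $\tilde p=p+\sum_aw_a\alpha_a$. The map

$$w\mapsto\big(\lambda_i(h,\tilde p),\ \psi(\tilde p,q),\ \psi(\tilde p,q'),\ \psi(\tilde p,G)\big)\in\mathbb R^{d+3},$$

in which $\lambda_i$ is evaluated at the normalized arm, is continuous. So two distinct vectors $w$ have the same image. Call the corresponding measures $\tilde p$ and $\hat p$.

We must have $\theta(\tilde p,\cdot)=\theta(\hat p,\cdot)$. Otherwise an intermediate $\theta$ would give two Bandits with identical index vectors, in one of which only $i$ is optimal and in the other only $j$. Thus $\tilde p$ and $\hat p$ both tie with each $q_{\tilde p}(s_b)$. They also give the same value of $\psi$ there, since $\psi$ is linear in its second argument. Hence $\phi(\tilde p-\hat p,q_{\tilde p}(s_b))=0$ for every $b$, contradicting non-singularity. ◊

**Claim 2** *Let $u_1,u_2,u_3$ be non-empty $i$-words, $v_1,v_2,v_3$ non-empty $j$-words, and $\zeta$ an $i$-path. Then the $3\times3$ matrix with entries $U(hu_av_b\zeta)-U(hv_bu_a\zeta)$ is singular.*

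**Proof:** *Step 1: probes.* Given a position $k$, a grade $g\ge2$, a $k$-word $w$ and an arm $E$ in position $k$, define recursively

$$P^\varepsilon(\emptyset,E)=E,\qquad P^\varepsilon(yw,E)=(1-\varepsilon)G_k^g+\varepsilon\,\big(y,P^\varepsilon(w,E)\big).$$

Let $w=w_1\cdots w_L$ with $L\ge1$, and let $h'$ be a history. Suppose $\varepsilon$ is small and the other arms are sufficiently near $[1,g-1]$. By (R), only $k$ is optimal as long as the probe is producing $w$. Omitting the other arms from the notation, we obtain

$$Q_k(h';P^\varepsilon(w,E))=V(h';P^\varepsilon(w,E))=\sum_{m<L}\varepsilon^m(1-\varepsilon)V(h'w_1\cdots w_m;G_k^g)+\varepsilon^LV(h'w;E). \tag{3.2}$$

The right side is a polynomial in $\varepsilon$ of degree at most $L$, whose value at $\varepsilon=1$ is $V(h'w;E)$. Lagrange interpolation from $L+1$ small values of $\varepsilon$ gives a signed combination $A$ of probes, not depending on the other arms, such that

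$$Q_k(h';A)=V(h'w;E). \tag{3.3}$$

The same $A$ serves for any given finite set of histories $h'$.

*Step 2: the matrix as an interaction.* Let $H$ consist of the prefixes of all $hu_av_b$ and $hv_bu_a$. Take $\delta$ small enough for (R) and for Claim 1. Let $\mathbf E=(E_1,\dots,E_n)$ be any arms near $[1,2]$, and use those outside positions $i,j$ as the other arms. We first show that the matrix

$$M_{ab}=V(hu_av_b;\mathbf E)-V(hv_bu_a;\mathbf E)$$

is singular.

Using grade 6, construct signed measures $A_a$ for $(u_a,E_i)$ and $B_b$ for $(v_b,E_j)$ as in (3.3). For $p$ near $[3,5]$ and $q$ near $[4,4]$, (3.3) and (R) give

$$\begin{aligned}\phi(A_a,q)&=V(hu_a;E_i,q)=Q_j(hu_a;E_i,q),\\ \psi(p,B_b)&=V(hv_b;p,E_j)=Q_i(hv_b;p,E_j).\end{aligned} \tag{3.4}$$

The right sides are linear in $q$ and in $p$, respectively. By (3.3) again, their values at $q=B_b$ and at $p=A_a$ are $V(hu_av_b;\mathbf E)$ and $V(hv_bu_a;\mathbf E)$.

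*Step 3: a smooth tie.* Restrict position $i$ to the atoms of $G_i^3$, $G_i^5$ and the $A_a$. Restrict position $j$ to those of $G_j^4$, $G_j^6$ and the $B_b$. Choose a strictly positive $q^0$ near $[4,4]$ at which the convex function $\phi(\alpha,\cdot)$ is differentiable for each of these finitely many atoms $\alpha$ of position $i$. Then every $\Delta(p,\cdot)$ is differentiable at $q^0$.

For each small strictly positive measure $\nu$, there is a unique $\theta(\nu)\in(0,1)$ such that

$$p(\nu)=(1-\theta(\nu))G_i^3+\theta(\nu)G_i^5+\nu$$

ties with $q^0$. Since $\{p:\Delta(p,q^0)\ge0\}$ is convex, $\theta(\cdot)$ is a convex function. Choose a point $\nu^0$ at which it is differentiable, and let $p^0=p(\nu^0)$.

For $\mathbf a,\mathbf b\in\mathbb R^3$, write $A=\sum_a\mathbf a_aA_a$ and $B=\sum_b\mathbf b_bB_b$. Require the derivative of $\theta$ at $\nu^0$ to vanish in direction $A$, and that of $\Delta(p^0,\cdot)$ at $q^0$ to vanish in direction $B$. Each requirement leaves a subspace of dimension at least two. There are then curves

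$$p_t=p^0+tA+o(t),\qquad q_t=q^0+tB+o(t),\qquad\Delta(p_t,q^0)=\Delta(p^0,q_t)=0.$$

For the first, take $p(\nu^0+tA)$. For the second, correct $q^0+tB$ in the direction $G_j^6$, along which the derivative is at most $\Delta(p^0,G_j^6)<0$.

For $t'=\pm t$, the Lipschitz bound and (3.4) yield

$$\begin{aligned}\Delta(p_t,q_{t'})&=\big[\phi(p_t-p^0,q_{t'})-\phi(p_t-p^0,q^0)\big]-\big[\psi(p_t,q_{t'}-q^0)-\psi(p^0,q_{t'}-q^0)\big]\\&=tt'\,\mathbf a^{\top}M\mathbf b+o(t^2).\end{aligned}$$

If $\mathbf a^\top M\mathbf b\ne0$, then $p_{\pm t}$ and $q_{\pm t}$ form a cycle for all small $t>0$, contrary to Claim 1. So the bilinear form $M$ vanishes on a product of two planes in $\mathbb R^3$, and $M$ is singular.

*Step 4: the continuation.* Let $w$ be a non-empty prefix of $\zeta$. Take $E_i=P^\varepsilon(w,G_i^2)$, built with grade 2, and let every other $E_k$ be of grade 1. For small $\varepsilon$, the entries of $M$ are the polynomials given by (3.2). Their determinant vanishes on an interval, and hence at $\varepsilon=1$. So the matrix $V(hu_av_bw;\mathbf G)-V(hv_bu_aw;\mathbf G)$ is singular, where $\mathbf G$ has grade 2 in position $i$ and grade 1 elsewhere. Let the length of $w$ tend to infinity and apply A1. ◊

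**Claim 3** *For each $h$, $x\in Y_i$ and $j\ne i$, there is a unique affine map $f^j_{h,x}$ such that*

$$U(hx\eta)=f^j_{h,x}(U(h\eta))\quad\text{for every $j$-path }\eta. \tag{3.5}$$

*Its slope lies in $(0,1)$. For a $j$-word $v$, let $f^i_{h,v}$ be the resulting composite map, so that $U(hv\xi)=f^i_{h,v}(U(h\xi))$ for $i$-paths $\xi$. Then*

$$f^i_{hx,v}=f^j_{h,x}\circ f^i_{h,v}\circ(f^j_{h,x})^{-1}. \tag{3.6}$$

**Proof:** By A1, the words in Claim 2 may be replaced by paths, with anything that follows a path ignored. By (2.5) there are $i$-paths with $U(h\xi)\ne U(h\xi')$ and $j$-paths with $U(h\eta)\ne U(h\eta')$.

Take rows $\xi,\xi',x$ and columns $\eta,\eta',\eta''$, where $\eta''$ is any $j$-path. The first two rows are independent, and span the constants and the function $U(h\,\cdot)$. So the third row, $U(hx\,\cdot)-U(h\,\cdot)$, lies in that span. Its coefficients are determined by the first two columns, which proves (3.5). The slope is positive because $U_j^3>U_j^1$ at both $h$ and $hx$. It is less than one by A4.

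Write $f^j_{h,x}(W)=R+DW$ and $f^i_{h,v}(W)=R'+D'W$, where we may assume $v$ is non-empty. Use the same rows with columns $\eta,\eta',v$. Put $e=(1,1,1-D')$ and $e'=(U(h\eta),U(h\eta'),R')$. The first two rows are $U(h\xi)e-e'$ and $U(h\xi')e-e'$. The third lies in their span, and its first two entries show that it is $Re-(1-D)e'$. Hence, for every $i$-path $\zeta$,

$$U(hxv\zeta)-U(hvx\zeta)=(R+DR')-(R'+D'R).$$

The left side is $f^i_{hx,v}-f^i_{h,v}$ evaluated at $U(hx\zeta)$, which takes at least two values. The right side is the constant $f^j_{h,x}\circ f^i_{h,v}-f^i_{h,v}\circ f^j_{h,x}$. This gives (3.6). ◊

### 3.2 The Third Arm

Claim 3 still allows an outcome of one arm to change the relative standing of two others. We now exclude this. The subsection is needed only when $n\ge3$, and it is the only place where A3 is used.

Fix distinct positions $i,j,k$. Assign *final grades* $g(i)=7$, $g(j)=6$, $g(k)=5$, and $g(m)=1$ for every other $m$. Put $\bar g(m)=\max\{g(m),5\}$. An arm in position $m$ is *settled* if it is $G_m^{g(m)}$. An arm that settles within a bounded number of pulls is *low at $h$* if its next outcome $y$ satisfies

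$$E\,U_m^{\bar g(m)}(hy)<U_m^2(h), \tag{3.7}$$

and the arm that remains is always settled or low at $hy$. These conditions compare only $m$-paths following $h$. By (3.5), a low arm stays low when other arms are pulled.

**Claim 4** *Suppose that every arm is settled or low at $h$, and that the settled arm of highest grade is in position $m\in\{i,j,k\}$. Then the value of the Bandit is $W(h):=U_m^{g(m)}(h)$.*

**Proof:** Playing $m$ forever earns $W(h)$. For the upper bound, use induction on the largest total number of pulls needed to settle all arms.

A pull of $m$ leaves $W$ unchanged in expectation. A pull of another settled arm does not raise it in expectation, by A2 applied to a Bandit with arms of known grades.

Now consider pulling a low arm $l$, with outcome $y$. By induction, the value afterwards is $U_l^{g(l)}(hy)$ if $l$ has settled and $g(l)>g(m)$. Otherwise it is $W(hy)=f^m_{h,y}(W(h))$. Thus $Q_l=\Phi(W(h))$, where $\Phi$ is an average of constants and of the maps $f^m_{h,y}$. In particular, $\Phi$ is affine with slope in $[0,1)$. By (2.5) and (3.7),

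$$\Phi(U_m^3(h))\le E\,U_l^{\bar g(l)}(hy)<U_l^2(h)<U_m^3(h).$$

Since $W(h)>U_m^3(h)$, it follows that $Q_l<W(h)$.

These statements hold at every history reached by pulling settled arms. So under any strategy, $W$ is a bounded supermartingale until a low arm is first pulled, and the continuation is then worth at most $W$. If no low arm is pulled, $W$ converges to the realized payoff by A1. ◊

**Claim 5** *The map $f^j_{h,x}$ does not depend on $j$.*

**Proof:** Let $x\in Y_i$, and suppose $f^j=f^j_{h,x}$ and $f^k=f^k_{h,x}$ differ. Label $j$ and $k$ so that $f^k>f^j$ at all sufficiently negative arguments. Choose a number $W$ and $\gamma>0$ such that

$$W+\gamma<\min_mU_m^2(h),\qquad f^k(W)<U_i^2(hx),\qquad f^k(W-2\gamma)>f^j(W+\gamma).$$

Call an arm in position $m$ *simple* if it yields one outcome $y$ and then settles. Its *worth* at a history $h'$ is $E\,U_m^{g(m)}(h'y)$. In positions $i,j,k$, mixing a large fee with $\mu_m^{g(m)}$ produces a simple arm of any prescribed worth below $U_m^2(h')$, and this arm is low at $h'$. One fee suffices for a bounded range of worths.

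Let $J=(W-2\gamma,W-\gamma)$, and fix $s_1<\dots<s_M$ in $J$. Consider the following arms.

- Arm $j$ is simple, with worth $a\in(W-\gamma,W+\gamma)$ at $h$.
- Arm $k$ is simple, with worth $s\in J$ at $h$.
- Arm $i$ is $p_w=(1-\sum_bw_b)\,p+\sum_bw_b\,(x,F_b)$. Here $p$ is simple with worth $W$ at $h$, and $F_b$ is simple with worth $f^k(s_b)$ at $hx$. For small strictly positive $w\in\mathbb R^M$, the arm $p_w$ is low at $h$.
- Every other arm yields a fee and then settles. By A3 we can take these fees so large that the arms are low at $h$, and are optimal neither at $h$ nor at $hx$.

At $hx$, with $F_b$ in position $i$, Claim 4 shows that pulling $i$, $j$ or $k$ has value $f^k(s_b)$, $f^j(a)$ or $f^k(s)$, respectively. Moreover, $f^k(s)>f^j(a)$. At $h$, Claim 4 therefore gives $Q_j=a$, $Q_k=s<a$, and

$$Q_i=\omega_w(s):=\Big(1-\sum_bw_b\Big)W+\sum_bw_b\,f^k(\max\{s_b,s\}).$$

For small $w$, the function $\omega_w$ maps $J$ into $(W-\gamma,W+\gamma)$. Only arm $i$ is optimal if $a<\omega_w(s)$, and only arm $j$ if $a>\omega_w(s)$.

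The function $\omega_w$ is not constant. If $a$ lies between two of its values, a change in arm $k$ reverses the choice between $i$ and $j$. This contradicts (d), and hence also (a).

The kinks of $\omega_w$ determine $w$. So if $w\ne w'$, there is a pair $(a,s)$ against which $p_w$ and $p_{w'}$ require different choices. A finite-dimensional index would then be continuous and injective in $w$. Taking $M>d$ contradicts (b). ◊

### 3.3 The Representation

**Claim 6** *$U$ has the Gittins-Jones form.*

**Proof:** Write $f_{h,x}$ for the common map. Define $L_\emptyset$ to be the identity and $L_{hx}=f_{h,x}\circ L_h$. For a $j$-word $v$, put $\Gamma_{h,v}=L_h^{-1}\circ L_{hv}$. Let $h_j$ be the record of arm $j$ in $h$.

If $x\notin Y_j$, then (3.6) gives $\Gamma_{hx,v}=\Gamma_{h,v}$. If $y\in Y_j$, then $\Gamma_{hy,v}=\Gamma_{h,y}^{-1}\circ\Gamma_{h,yv}$. Induction on the length of $h$ yields

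$$\Gamma_{h,v}=\Gamma_{h_j,v}. \tag{3.8}$$

For a $j$-word $u$ and $y\in Y_j$, define $r$ and $\beta$ by $\Gamma_{u,y}(W)=r(uy)+\beta(uy)W$. Claim 3 gives $0<\beta<1$. By (3.8), $L_h(0)$ is the partial sum of (2.2) along $h$, and the slope of $L_h$ is the corresponding product of discount factors. That slope equals $\prod_mD(h_m)$, where $D(u)\le1$ is the slope of $L_u$.

It remains to pass to the limit. Let $u$ be a $j$-word and $\xi$ a path of another arm. Then

$$U(u\xi)=L_u(0)+D(u)U(\xi). \tag{3.9}$$

Subtract two such equations with $U(\xi)\ne U(\xi')$. By A1, $D(u)\to0$ as the length of $u$ grows, uniformly over words from a finite set.

Next, for every $j$-path $\eta$,

$$L_h^{-1}(U(h\eta))=L_{h_j}^{-1}(U(h_j\eta)).$$

This also follows by induction on $h$. Appending $x\notin Y_j$ changes neither side, by (3.5). Appending $y\in Y_j$ applies $\Gamma_{h_j,y}^{-1}$ to the identity for the path $y\eta$. Together with (3.9), it gives

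$$U(h\eta)-L_h(0)=\Big(\prod_{m\ne j}D(h_m)\Big)\big[U(h_j\eta)-U(h_j\xi)+D(h_j)U(\xi)\big].$$

Fix $\eta$ and $\xi$ for each $j$. Let $h$ be the first $t$ outcomes of $z\in S^\infty$, and let $j$ be an arm used at least $t/n$ times in $h$. As $t\to\infty$, the right side and the slope of $L_h$ tend to zero, while $U(h\eta)$ tends to $U(z)$. All three limits are uniform in $z$. This proves (2.2), and with it Theorem 2. ◊

## 4 The Costs That Admit an Optimal Index

We return to the contrast between switching costs and first-use costs. Say that $U$ *admits an index* if the equivalent conditions of Theorem 2 hold.

**Corollary 1** *The payoff of Example 1 admits an index if, and only if, there are bounded sequences $\kappa_i(0),\kappa_i(1),\dots$ such that, for every sequence of choices,*

$$\sum_t\rho^t\kappa(i_0,\dots,i_t)=\sum_t\rho^t\kappa_{i_t}(m_t), \tag{4.1}$$

*where $m_t$ is the number of earlier uses of arm $i_t$.*

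**Proof:** Condition (4.1) gives (2.2) with $\beta\equiv\rho$. Conversely, suppose (2.2) holds, and let $K$ denote the left side of (4.1). Let $u$ be an $i$-word of length $m$ and $\eta$ a $j$-path, with $j\ne i$. Then $U(u\eta)=L_u(0)+D(u)U(\eta)$. Varying the rewards in $\eta$ shows that $D(u)=\rho^m$, so $\beta\equiv\rho$. It follows that

$$L_u(0)=\sum_{t<m}\rho^t\pi_t-C_i(m),\qquad C_i(m)=K(i^mj^\infty)-\rho^mK(j^\infty).$$

So (4.1) holds with $\kappa_i(m)=\rho^{-m}[C_i(m+1)-C_i(m)]$. This sequence is bounded because $\kappa$ is. ◊

Weitzman's cost is the case in which $\kappa_i(m)=0$ for $m\ge1$. Now let a switch from $i$ to $j$ cost $c_{ij}\ge0$. Under (4.1), the effect of interchanging the first two choices cannot depend on what follows. Comparing the continuations $i^\infty$ and $j^\infty$ gives $c_{ij}+c_{ji}=0$. The conclusion of Banks and Sundaram thus holds for each non-zero matrix of switching costs separately, and for every $\rho\in(0,1)$.

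**Corollary 2** *Let rewards be real, and let $U=\sum_t\alpha_t\pi_t$ with $\alpha_t>0$ and $\sum_t\alpha_t<\infty$. Then $U$ admits an index, scalar or finite-dimensional, if and only if $(\alpha_t)$ is geometric.*

**Proof:** A1–A3 are verified as in Example 1. For A4, compare two constant reward streams. If (2.2) holds, then $U(x\eta)=r(x)+\beta(x)U(\eta)$ for every path $\eta$ of another arm, so $\alpha_{t+1}=\beta(x)\alpha_t$ for all $t$. The converse is Theorem 1. ◊

The requirement of geometric discounting and the failure under switching costs are therefore instances of the same restriction. Under A1–A4, an index of any finite dimension exists only if each pull affects the rest of the problem through a reward and a discount factor determined by that arm's own record.
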